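# Probabilistic Region-of-Attraction Estimation with Polynomials of Optimal, Dimension-Free Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampled trajectories can certify that an estimate of a region of attraction contains few unstable initial conditions. It is harder to guarantee that the estimate misses few stable ones. Cunis obtained both properties for a polynomial of unspecified degree, which depends on the system, the horizon and the number of states. In this paper, these dependencies are removed. Under Gaussian or uniform sampling of scale $\sigma$, one semidefinite program of degree $O(\sigma^2\nu^{-2}\log^2(1/\epsilon))$ rejects the unstable initial conditions and accepts those lying deeper than $\nu$ inside the region, both up to probability $\epsilon$. For fixed $\sigma/\nu$ and $\epsilon$, the number of trajectories is polynomial in the dimension. Arbitrary compactly supported distributions admit explicit bounds that are still independent of system and horizon. For Gaussian sampling, the degree is shown to be optimal up to an absolute constant, and the high-dimensional minimax error of all trajectory-based estimators is determined exactly.

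## I. Introduction

To verify a nonlinear control system, one needs to know from which initial conditions it returns to its equilibrium. When the feedback involves an optimization algorithm or a neural network, this region of attraction is often accessible only through simulation, and the number of states can be large. A useful estimate should be simple to evaluate, contain few unstable points, and cover most of the stable ones.

For polynomial models, sum-of-squares programs give convergent inner approximations [3]. For simulated systems, Cunis [1] combined the truncated converse Lyapunov function of [2] with scenario optimization. The main result [1, Theorem 2] concerns a finite-horizon subset $\mathcal R_p$ of the region of attraction. It asserts that, for some degree and some sample sizes, the estimate is a probabilistic inner approximation of $\mathcal R_p$ and a probabilistic outer approximation of a subset close to $\mathcal R_p$. The inner guarantee is independent of the system. The outer guarantee rests on a Weierstrass approximation of the flow, so its degree depends on the dynamics, the horizon and the dimension, and no bound is given.

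In this paper, we keep the systems, the data and the two-stage design of [1], and we change the cost function and the rule for the level. We prove three results.

1. The degree and the sample sizes can be chosen explicitly, independently of the dynamics and the horizon. If the sampling densities are bounded relative to a Gaussian or a uniform distribution, the degree is independent of the dimension as well (Theorem 1).
2. For Gaussian sampling, this degree cannot be lowered by more than an absolute factor, however the polynomial is computed (Theorem 2).
3. With $N$ trajectories in dimension $n$, where $n^{d-1}\ll N\ll n^d$, the minimax Gaussian error converges to $\bar\Phi(\nu\sqrt d/2\sigma)$ (Theorem 3).

Section II formulates the problem and Section III collects the tools. Section IV describes the algorithm, which is analyzed in Section V. Section VI treats optimality.

*Notation.* The Euclidean norm is $\|\cdot\|$, the norm of $L^2(\mu)$ is $\|\cdot\|_\mu$, and $B(z,\rho)$ is an open ball. We write $\gamma$ for the standard Gaussian measure in any dimension and $\bar\Phi$ for the standard normal upper tail. The vector $Z_q(x)$ lists the $n_q=\binom{n+q}{q}$ monomials of degree at most $q$. The cone $\Sigma_q$ consists of the sums of squares $Z_q^{\mathsf T}\Theta Z_q$ with $\Theta\succeq0$. Hats on $P$ and $E$ denote empirical probabilities and means. For the Chernoff, Vapnik–Chervonenkis (VC), Sudakov–Fernique, Gaussian Poincaré and Gaussian isoperimetric inequalities, see [23].

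## II. Problem Statement

Consider the system
$$x_{k+1}=Ax_k+\phi(x_k),\qquad x_0=x\in\mathbb R^n. \tag{1}$$
Its region of attraction $\mathcal R_\infty$ is the set of $x$ for which $x_k\to0$.

**Assumption 1.** The map $\phi$ is Lipschitz, $\phi(0)=0$, and the origin is locally asymptotically stable. A radius $r>0$ with $B(0,r)\subset\mathcal R_\infty$ is known.

As in [1], [2], put
$$V_p(x)=\sum_{k=0}^p\|x_k\|^2,\qquad \mathcal R_p=\{x: V_p(x)<(p+1)r^2\}.$$
One simulation of length $p$ decides membership in $\mathcal R_p$. The data are independent samples from a distribution $P_+$ on $\mathcal R_p$ and a distribution $P_-$ on its complement.

**Definition 1.** The *$\nu$-core* of an open set $U$ is $U^\nu=\{x:\operatorname{dist}(x,\mathbb R^n\setminus U)>\nu\}$. For a probability measure $\pi$, the *error* of an estimate $R$ of $U$ is
$$\operatorname{err}_\pi(R;U)=\pi(R\setminus U)+\pi(U^\nu\setminus R).$$

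**Problem 1.** Given $\epsilon,\nu>0$, find a set $R$, defined by one polynomial inequality, such that
$$P_-(R)\le\epsilon\qquad\text{and}\qquad P_+(\mathcal R_p^\nu\setminus R)\le\epsilon. \tag{2}$$

No regularity of the boundary is assumed, and the estimator is not told which samples belong to the core.

### Objectives

1. **Accuracy:** Both bounds in (2) hold with confidence $1-\delta$.
2. **Validity:** As in [1], the first bound holds for every degree, with a sample size that depends only on $\epsilon$ and $\delta$.
3. **Uniformity:** The degree and sample size needed for the second bound do not depend on $A$, $\phi$ or $p$.

### Related work

Data-driven invariant sets are studied in [4]. The Koopman–Zubov estimates of [5] converge at a rate governed by the fill distance, which deteriorates with the dimension. For Hausdorff estimation of reachable sets, the sample size is necessarily exponential in the dimension and, for expanding dynamics, in the horizon [6]. Holdout, conformal and scenario calibration [7] avoid this cost, but they do not say which degree makes an estimate nonconservative.

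The closest dimension-free results come from learning theory. A 1-Lipschitz function is approximated in $L^2(\gamma)$ with squared error $1/(q+1)$ at degree $q$. Bizeul and Klartag [8] build minimax regression on this fact. Applied to the distance from the unstable set, it gives degree $O(\sigma^2\nu^{-2}\epsilon^{-1})$, and regression would require samples of that distance. We reduce $\epsilon^{-1}$ to the optimal $\log^2(1/\epsilon)$ and use labels only. The bounds in [9]–[11] require bounded Gaussian surface area, and the margin results of [12] require low intrinsic dimension. Regions of attraction need have neither property.

Several ingredients are borrowed. Smoothing followed by truncation is used in [10], and squaring to obtain a nonnegative approximant in [11]. Lemma 3 rests on the Davies–Gaffney estimate [16]. The unequal treatment of the two errors follows reliable learning [13], [14], and the level is set by sampling and discarding [15]. Section VI uses the decomposition of Gaussian polynomials due to De and Servedio [17], in the limiting form developed in [18], [19].

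## III. Mathematical Background

### A. Truncated Lyapunov Function

The following is a version of the converse theorem in [2].

**Lemma 1.** *The set $\mathcal R_p$ is an open subset of $\mathcal R_\infty$. Every compact subset of $\mathcal R_\infty$ lies in $\mathcal R_p$ for all large $p$. For every $\pi$ and $R$,*
$$\operatorname{err}_\pi(R;\mathcal R_\infty)\le\operatorname{err}_\pi(R;\mathcal R_p)+\pi(\mathcal R_\infty^\nu\setminus\mathcal R_p^\nu), \tag{3}$$
*and the last term tends to zero as $p\to\infty$.*

*Proof.* The function $V_p$ is continuous, and $V_p(x)<(p+1)r^2$ forces $\|x_k\|<r$ for some $k$. By stability and continuity, $x_k\to0$ uniformly on compact subsets of $\mathcal R_\infty$. Hence $V_p/(p+1)\to0$ uniformly there. Applied to closed balls of radius $\nu$, this shows that each point of $\mathcal R_\infty^\nu$ eventually lies in $\mathcal R_p^\nu$. Inequality (3) follows from $\mathcal R_p\subset\mathcal R_\infty$. ∎

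### B. Scenario Optimization

We use a uniform bound, which does not require a unique optimizer.

**Lemma 2.** *Let $\mathcal C$ be a class of sets of VC dimension at most $D$, and let $\alpha,\beta\in(0,1)$. Draw*
$$N\ge\frac{32}{\alpha}\Big(D\log\frac{64}{\alpha}+\log\frac4\beta\Big)$$
*independent samples from $P$. With probability at least $1-\beta$, every $C\in\mathcal C$ with $\hat P(C)\le\alpha/2$ has $P(C)\le\alpha$.*

*Proof.* By the relative deviation inequality [20] and Sauer's lemma, the probability that $P(C)-\hat P(C)>t\sqrt{P(C)}$ for some $C$ is at most $4(2eN/D)^De^{-Nt^2/4}$. Take $t=\sqrt\alpha/2$ and use $D\log(2eN/D)\le N\alpha/32+D\log(64/\alpha)$. ∎

The sets $\{w>1/2\}$ with $\deg w\le2q$ have VC dimension at most $n_{2q}$. So do their complements intersected with a fixed set.

### C. Polynomial Set Approximations

The next lemma takes the place of the Weierstrass theorem.

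**Lemma 3.** *Let $\mu$ be $\gamma$ or the uniform distribution on $[-1,1]^n$. Let $X_+,X_-$ be Borel sets at distance at least $\nu$, and let $\ell>0$. There is a polynomial $u$ of degree at most $\ell^2$ with*
$$\int_{X_-}u^2\,d\mu\le4e^{-\nu\ell/2},\qquad\int_{X_+}(1-u)^2\,d\mu\le4e^{-\nu\ell/2}.$$
*In the uniform case, its degree is also at most $\sqrt n\,\ell$.*

*Proof.* Consider the closure, from the polynomials, of the form
$$\mathcal E(f,g)=\int\sum_ia(x_i)\,\partial_if\,\partial_ig\,d\mu,$$
where $a=1$ in the Gaussian case and $a(y)=1-y^2$ in the uniform case. Its domain is stable under multiplication by bounded Lipschitz functions. Its generator is diagonal in the product Hermite or Legendre basis. The eigenvalues are $|\alpha|$ in the first case and $\sum_i\alpha_i(\alpha_i+1)\ge\max\{|\alpha|,|\alpha|^2/n\}$ in the second. Let $T_t$ be the associated semigroup.

We recall Davies' argument. Let $\psi$ be bounded and 1-Lipschitz, and put $f_t=T_tf$. Completing the square and using $0\le a\le1$ gives
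$$\frac{d}{dt}\|e^{s\psi}f_t\|_\mu^2=-2\mathcal E(f_t,e^{2s\psi}f_t)\le2s^2\|e^{s\psi}f_t\|_\mu^2 .$$
If $\operatorname{dist}(S,S')\ge\rho$, take $f=1_S$, $\psi=\min\{\operatorname{dist}(\cdot,S),\rho\}$ and $s=\rho/2t$. Then
$$\|1_{S'}T_t1_S\|_\mu\le e^{s^2t-s\rho}=e^{-\rho^2/4t}. \tag{4}$$

Now let $S=\{\operatorname{dist}(\cdot,X_+)<\nu/2\}$, $t=\nu/4\ell$ and $h=T_t1_S$. Apply (4) to the pairs $(S,X_-)$ and $(S^c,X_+)$. Since $T_t1=1$, both $\|1_{X_-}h\|_\mu$ and $\|1_{X_+}(1-h)\|_\mu$ are at most $e^{-\nu\ell/4}$.

Let $u$ be the projection of $h$ onto the eigenvalues at most $\ell^2$. It has the stated degree, and $\|h-u\|_\mu\le e^{-t\ell^2}=e^{-\nu\ell/4}$. The triangle inequality finishes the proof. ∎

## IV. Methodology

The first stage in [1] fits $V_p$ in the maximum norm, although the Lipschitz constant of $V_p$ can grow exponentially with $p$. We instead seek a sum of squares that is small outside $\mathcal R_p$ and at least one on as much of $\mathcal R_p$ as possible.

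### A. Randomized Algorithm

**Algorithm 1.** The inputs are $\epsilon\in(0,1)$ and $p,q,N_1,N_2\in\mathbb N$.

1. Draw $N_1$ samples from each of $P_+$ and $P_-$.
2. Find $w_N\in\Sigma_q$ whose cost
$$L(w)=\hat E_+\big[(1-w)_+\big]+\frac{32}{\epsilon}\,\hat E_-[w] \tag{5}$$
is within $\epsilon/16$ of the infimum over $\Sigma_q$.
3. Evaluate $w_N$ at $N_2$ new samples from $P_-$. Let $c_N$ be the $(\lfloor\epsilon N_2/2\rfloor+1)$-th largest value.
4. Return $R_{N,q}=\{x:w_N(x)>c_N\}$.

With slack variables, step 2 is a semidefinite program.

*Remark 1.* On a compact domain, $R_{N,q}=\{(C-w_N)^2<(C-c_N)^2\}$ for large $C$. At twice the degree, the estimate is thus a sublevel set of a sum of squares, as in [1].

### B. Accuracy & Reliability

**Lemma 4.** *Fix $w_N$.*

*(a) With probability at least $1-e^{-\epsilon N_2/8}$, we have $P_-(R_{N,q})\le\epsilon$.*

*(b) If $P_-(w_N>1/2)\le\epsilon/4$, then $c_N\le1/2$ with probability at least $1-e^{-\epsilon N_2/12}$.*

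*Proof.* (a) Choose $c$ with $P_-(w_N>c)\le\epsilon\le P_-(w_N\ge c)$. If $P_-(R_{N,q})>\epsilon$, then $c_N<c$, so at most $\epsilon N_2/2$ samples satisfy $w_N\ge c$. Their expected number is at least $\epsilon N_2$, and Chernoff's bound applies.

(b) If $c_N>1/2$, more than $\epsilon N_2/2$ samples satisfy $w_N>1/2$. Their expected number is at most $\epsilon N_2/4$, and Chernoff's bound applies again. ∎

Part (a) needs no assumption on $q$, $N_1$ or the distributions, so the validity objective is met.

## V. Convergence Analysis

Let $0<\nu\le\sigma$ and $\mathcal D=[-\sigma,\sigma]^n$.

**Assumption 2.** One of the following holds.

- **(G)** $P_\pm$ have densities at most $\kappa$ relative to $\mathcal N(0,\sigma^2I)$.
- **(U)** $P_\pm$ have densities at most $\kappa$ relative to the uniform distribution on $\mathcal D$.
- **(A)** $P_\pm$ are arbitrary distributions on $\mathcal D$. In this case we set $\kappa=(8\sigma\sqrt n/\nu)^n$.

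Case (A) covers every sampling scheme allowed in [1]. Our main result is the following.

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $\epsilon,\delta\in(0,1)$, and put*
$$\ell=\frac{4\sigma}{\nu}\Big(10+\log\frac{\kappa}{\epsilon^2\delta}\Big).$$
*Take $q\ge\ell^2$ in case (G), and $q\ge\min\{\ell^2,\sqrt n\,\ell\}$ in cases (U) and (A). Take*
$$N_1\ge\frac{128}{\epsilon}\Big(n_{2q}\log\frac{256}{\epsilon}+\log\frac{20}{\delta}\Big),\qquad N_2\ge\frac{12}{\epsilon}\log\frac5\delta .$$
*Then, for every system (1) and every horizon $p$, with probability at least $1-\delta$,*
$$P_-(R_{N,q})\le\epsilon\qquad\text{and}\qquad P_+(\mathcal R_p^\nu\setminus R_{N,q})\le\epsilon.$$

Since $n_{2q}\le(n+1)^{2q}$, the sample size and the size of the program are polynomial in $n$ in cases (G) and (U), for fixed $\sigma/\nu,\kappa,\epsilon,\delta$. The proof has three steps:

1. Some square in $\Sigma_q$ is very small outside $\mathcal R_p$ and large on most of the core.
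2. Adding this square to $w_N$ cannot reduce the cost by much, so $w_N$ already covers most samples in the core.
3. These empirical statements transfer to $P_\pm$.

### A. Existence of the Polynomial Approximation

**Proposition 1.** *In the setting of Theorem 1, there is $w^*\in\Sigma_q$, independent of the samples, such that $G=\{w^*\ge1/2\}$ satisfies*
$$E_-[w^*]\le\frac{\epsilon^2\delta}{2560},\qquad P_+(\mathcal R_p^\nu\setminus G)\le\frac\epsilon2 .$$

*Proof.* Rescale so that $\sigma=1$, and put $\beta=4\kappa e^{-\nu\ell/4}=4e^{-10}\epsilon^2\delta$. We claim that some $u$ of degree at most $q$ satisfies
$$\int u^2\,dP_-\le\beta,\qquad\int_{\mathcal R_p^\nu}(1-u)^2\,dP_+\le\beta. \tag{6}$$
In cases (G) and (U), this follows from Lemma 3 with $X_+=\mathcal R_p^\nu$ and $X_-=\mathbb R^n\setminus\mathcal R_p$.

In case (A), apply Lemma 3 to the closed $\nu/4$-neighbourhoods of these two sets, which are at distance at least $\nu/2$. Call the result $u_0$ and define
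$$u(x)=E\,u_0\big((1-s)x+s\xi\big),\qquad s=\frac{\nu}{8\sqrt n},$$
with $\xi$ uniform on $\mathcal D$. This is a polynomial of degree at most $q$. For $x\in\mathcal D$, the argument of $u_0$ lies in $\mathcal D$, is within $\nu/4$ of $x$, and has density at most $s^{-n}=\kappa$ relative to the uniform distribution. By Jensen's inequality, $u^2\le\beta$ on $X_-\cap\mathcal D$ and $(1-u)^2\le\beta$ on $X_+\cap\mathcal D$. This proves (6).

Let $w^*=2u^2$. Then $E_-[w^*]\le2\beta\le\epsilon^2\delta/2560$, because $e^{10}>20480$. Outside $G$ we have $u<1/2$, so $P_+(\mathcal R_p^\nu\setminus G)\le4\beta\le\epsilon/2$. ∎

### B. Accuracy of the Polynomial Approximation

**Lemma 5.** *The polynomial $w_N$ satisfies $\hat P_-(w_N>1/2)\le\epsilon/8$. If $\hat E_-[w^*]\le\epsilon^2/512$, it also satisfies $\hat P_+(G\cap\{w_N\le1/2\})\le\epsilon/4$.*

*Proof.* Since $L(0)=1$, we have $L(w_N)\le2$ and hence $\hat E_-[w_N]\le\epsilon/16$. As $w_N\ge0$, Markov's inequality gives the first claim.

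The sum $w_N+w^*$ belongs to $\Sigma_q$, so $L(w_N)\le L(w_N+w^*)+\epsilon/16$. Therefore
$$\hat E_+\big[(1-w_N)_+-(1-w_N-w^*)_+\big]\le\frac{32}{\epsilon}\hat E_-[w^*]+\frac{\epsilon}{16}\le\frac\epsilon8 .$$
The integrand equals $\min\{(1-w_N)_+,w^*\}$. It is nonnegative everywhere and at least $1/2$ on $G\cap\{w_N\le1/2\}$. ∎

This comparison is why the algorithm need not know which samples lie in the core.

### C. Convergence of the Polynomial Approximation

*Proof of Theorem 1.* By Proposition 1 and Markov's inequality, $\hat E_-[w^*]\le\epsilon^2/512$ except with probability $\delta/5$. Apply Lemma 2 twice with $\beta=\delta/5$: to the sets $\{w>1/2\}$ under $P_-$ with $\alpha=\epsilon/4$, and to the sets $G\cap\{w\le1/2\}$ under $P_+$ with $\alpha=\epsilon/2$. By Lemma 5, with probability at least $1-3\delta/5$,
$$P_-(w_N>1/2)\le\epsilon/4,\qquad P_+(G\cap\{w_N\le1/2\})\le\epsilon/2 .$$
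Given this event, Lemma 4 yields $P_-(R_{N,q})\le\epsilon$ and $c_N\le1/2$, except with probability $2\delta/5$. Then
$$\mathcal R_p^\nu\setminus R_{N,q}\subset(\mathcal R_p^\nu\setminus G)\cup(G\cap\{w_N\le1/2\}),$$
and the right side has $P_+$-measure at most $\epsilon$. ∎

*Remark 2.* The cores exhaust $\mathcal R_p$, so $P_+(\mathcal R_p\setminus\mathcal R_p^\nu)\le\epsilon$ for small $\nu$. Case (A) then gives $P_+(R_{N,q})\ge1-2\epsilon$. Thus Algorithm 1 satisfies the conclusion of [1, Theorem 2], with the auxiliary subset there equal to all of $\mathcal R_p$.

Because the parameters do not depend on $p$, they also serve for the true region of attraction.

**Corollary 1.** *Let $\pi$ be $\mathcal N(0,\sigma^2I)$ or uniform on $\mathcal D$, and suppose $\epsilon<\pi(\mathcal R_\infty)\le1-\epsilon$. Let $P_\pm$ be $\pi$ conditioned on $\mathcal R_p$ and on its complement. Choose $q,N_1,N_2$ by Theorem 1 with $\kappa=1/\epsilon$. For every sufficiently large $p$, we have $\operatorname{err}_\pi(R_{N,q};\mathcal R_\infty)\le2\epsilon$ with probability at least $1-\delta$.*

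*Proof.* By Lemma 1, $\epsilon\le\pi(\mathcal R_p)\le1-\epsilon$ for large $p$, so this $\kappa$ is admissible. The bounds (2) imply $\operatorname{err}_\pi(R_{N,q};\mathcal R_p)\le\epsilon$. Now use (3). ∎

If $\pi(\mathcal R_\infty)$ is outside the stated range, then $\varnothing$ or $\mathbb R^n$ has error at most $\epsilon$. Hence degree $O(\sigma^2\nu^{-2}\log^2(1/\epsilon))$ achieves error $\epsilon\le1/2$ for every system in every dimension.

## VI. Worst-Case Examples

We now take Gaussian sampling, rescale to $\sigma=1$, and write $\operatorname{err}=\operatorname{err}_\gamma$. Both lower bounds use one family of systems. Given a 1-Lipschitz function $g:\{\|x\|\ge2\}\to[0,1]$, let $A=0$ and $\phi=\theta e_1$, where $e_1$ is the first unit vector and
$$\theta(x)=\begin{cases}2(\|x\|-1)_+,&\|x\|\le2,\\ 2-\min\{g(x),\|x\|-2\},&\|x\|\ge2.\end{cases} \tag{7}$$
The map $\phi$ is 2-Lipschitz, and Assumption 1 holds with $r=1$. The point $2e_1$ is fixed, while $te_1$ reaches the origin in finitely many steps for $0\le t<2$. So a point with $\|x\|>2$ lies in $\mathcal R_\infty$ exactly when $g(x)>0$. If an open set $U$ agrees with $\{g>0\}$ on $\{\|x\|>2\}$, then for all $R$,
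$$|\operatorname{err}(R;\mathcal R_\infty)-\operatorname{err}(R;U)|\le\gamma(\|x\|\le2+\nu), \tag{8}$$
and the right side tends to zero as $n\to\infty$.

### A. Optimality of the Degree

**Theorem 2.** *Let $0<\nu\le1/16$ and $0<\epsilon\le e^{-4}$. For every sufficiently large $n$ there is a system (7) such that every polynomial $v$ with*
$$\deg v\le2^{-15}\,\nu^{-2}\log^2(1/\epsilon)$$
*has $\operatorname{err}(\{v>0\};\mathcal R_\infty)>\epsilon$. The same holds for $\mathcal R_p$, for all large $p$.*

*Proof.* Put $m=\lfloor\frac14\log\frac1\epsilon\rfloor$, $\rho=\sqrt m/16$ and $d=\lfloor\rho^2/\nu^2\rfloor$. Then $m,d\ge1$, and $dm\ge m^2/(512\nu^2)$ is at least the degree bound in the statement. We build an example in $\mathbb R^m$ that defeats degree $m$, and then lift it to one that defeats degree $dm$.

*Step 1: the example in $\mathbb R^m$.* Let $z_1,\dots,z_K$ be a maximal $4\rho$-separated subset of the closed ball of radius $\sqrt m$. Comparing volumes gives $K\ge4^m>\binom{2m}{m}$. Hence some $\lambda\neq0$ satisfies $\sum_i\lambda_iQ(z_i)=0$ for all polynomials $Q$ of degree at most $m$. Taking $Q=1$ shows that $\lambda$ has entries of both signs. By translation,
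$$\sum_i\lambda_iQ(z_i+y)=0\qquad\text{for all }y\text{ and all such }Q. \tag{9}$$
Define
$$W_\pm=\bigcup_{\pm\lambda_i>0}B(z_i,\rho),\qquad W=\bigcup_{\lambda_i>0}B(z_i,3\rho),$$
so that $W\cap W_-=\varnothing$. Let
$$\mathcal B(Q)=(W_+\cap\{Q\le0\})\cup(W_-\cap\{Q>0\}).$$

By (9), for each $y\in B(0,\rho)$ at least one of the points $z_i+y$ lies in $\mathcal B(Q)$. The balls $B(z_i,\rho)$ are disjoint, so $\mathcal B(Q)$ has volume at least $\operatorname{vol}B(0,\rho)\ge8^{-m}$. Its points have norm at most $17\sqrt m/16$. Thus, whenever $\deg Q\le m$,
$$\gamma(\mathcal B(Q))\ge8^{-m}(2\pi)^{-m/2}e^{-(17/16)^2m/2}\ge e^{-3.6m}>1.4\,\epsilon. \tag{10}$$

*Step 2: the lift.* Choose $m$ disjoint blocks $I_a$ of $b=\lfloor n/m\rfloor$ coordinates. With $h_d$ the orthonormal Hermite polynomial of degree $d$, define $F_n:\mathbb R^n\to\mathbb R^m$ and $U_n$ by
$$F_{a,n}(x)=b^{-1/2}\sum_{i\in I_a}h_d(x_i),\qquad U_n=F_n^{-1}(W).$$
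The gradients of the components are orthogonal, and their squared norms tend to $d$ in probability. With probability tending to one, $\max_i|x_i|\le\log n$. On that event the Hessians, which are diagonal, have norm $O(b^{-1/2}\log^dn)$ within distance $\nu$ of $x$.

Since $\nu\sqrt d\le\rho$, it follows that $\sup_{\|y-x\|\le\nu}\|F_n(y)-F_n(x)\|<2\rho$ with probability tending to one. Consequently,
$$\gamma\big(F_n^{-1}(W_+)\setminus U_n^\nu\big)\to0,\qquad F_n^{-1}(W_-)\cap U_n=\varnothing. \tag{11}$$

*Step 3: reduction of the degree.* Suppose that for infinitely many $n$, some $v_n$ of degree at most $dm$ has $\operatorname{err}(\{v_n>0\};U_n)\le1.2\,\epsilon$. We may assume $\|v_n\|_\gamma=1$, replacing a zero polynomial by $-1$.

The coefficient tensors of the $F_{a,n}$ are diagonal with entries $O(b^{-1/2})$. So $F_n$ is a frame in the sense of Appendix I, with all orders equal to $d$. By Lemma 6 and fact (F2) there, along a subsequence we obtain a frame $(F_n,F_n')$ and a fixed polynomial $Q$ of weight at most $dm$ with
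$$\gamma\big(\{v_n>0\}\,\triangle\,\{Q(F_n,F_n')>0\}\big)\le0.1\,\epsilon .$$
The frame converges in law to a standard Gaussian vector $(Y,Y')$. All sets involved have null boundaries, so (11) gives
$$P\big(Y\in\mathcal B(Q(\cdot,Y'))\big)\le1.3\,\epsilon.$$
Each coordinate of $Y$ has weight $d$, so $Q(\cdot,y')$ has degree at most $m$ for every $y'$. By Fubini's theorem, this contradicts (10).

Hence, for large $n$, every polynomial of degree at most $dm$ has error above $1.2\,\epsilon$ for $U_n$. Take $g=\min\{1,\operatorname{dist}(\cdot,U_n^c)\}$ in (7), and apply (8) and (3). ∎

### B. Optimal Number of Trajectories

Consider randomized estimators that know $\nu$ and $p$, choose $N$ initial conditions adaptively, observe the full trajectories, and return any measurable set $R$. Let $\mathcal M(n,N)$ be the infimum, over these estimators, of the supremum of $E\operatorname{err}(R;\mathcal R_p)$ over all horizons and all systems satisfying Assumption 1 with $r=1$.

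**Theorem 3.** *Fix $\nu>0$ and an integer $d\ge1$. Put $\tau_d=\bar\Phi(\nu\sqrt d/2)$ and let $n\to\infty$.*

*(a) If $N/n^{d-1}\to\infty$, then $\limsup\mathcal M(n,N)\le\tau_d$. Independent Gaussian samples and their labels suffice.*

*(b) If $N/n^d\to0$, then $\liminf\mathcal M(n,N)\ge\tau_d$, even for the systems (7).*

In particular, if $d\ge2$ and $\tau_d<\epsilon<\tau_{d-1}$, expected error $\epsilon$ takes $\Theta(n^{d-1})$ trajectories. As $\epsilon\to0$, this exponent is asymptotic to $8\nu^{-2}\log(1/\epsilon)$. Part (a) is proved in Appendix II.

*Proof of (b).* For $x\ne0$, let $\Psi(x)=(x/\|x\|)^{\otimes d}$ and $H(x)=\langle\xi,\Psi(x)\rangle$, where $\xi$ is a standard Gaussian tensor. Bernoulli's inequality gives
$$\|\Psi(x)-\Psi(y)\|^2\le d\,\Big\|\frac{x}{\|x\|}-\frac{y}{\|y\|}\Big\|^2\le\frac{d\,\|x-y\|^2}{\|x\|\,\|y\|}. \tag{12}$$
Put $s=\nu\sqrt d$ and $U=\{x\neq0:H(x)>-s/2\}$. Use (7) with
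$$g=\min\{1,(H+s/2)_+/(\sqrt d\,n^d)\}.$$
By (12), $g$ is 1-Lipschitz on $\{\|x\|\ge2\}$ when $\|\xi\|\le n^d$. The exceptional event has vanishing probability, and errors are at most one. For each $n$, choose $p$ so that the last term of (3) has expectation at most $1/n$. By (3) and (8), it suffices to bound $E\operatorname{err}(R;U)$ from below. Let $x\sim\gamma$ be an independent test point.

*The core.* Let $\Delta(x)=\sup_{\|y-x\|\le\nu}(H(x)-H(y))$. Fix $x$ with $\|x\|>\nu$. By (12), the Sudakov–Fernique and Gaussian Poincaré inequalities give
$$E_\xi\Delta(x)\le\frac{s\sqrt n}{\|x\|-\nu},\qquad\operatorname{Var}_\xi\Delta(x)\le\frac{s^2}{(\|x\|-\nu)^2}.$$
Since $\|x\|/\sqrt n\to1$ in probability, $P(\Delta(x)>s+\eta)\to0$ for each $\eta>0$. So, outside an event of vanishing probability, $H(x)>s/2+\eta$ implies $x\in U^\nu$.

*The information in the data.* After one step, every trajectory stays in the closed ball of radius 2, where the dynamics do not depend on $g$. The trajectory from $y$ therefore reveals at most $H(y)$, and we give these values to the estimator. Let $\Pi$ be the orthogonal projection onto the span of the queried tensors $\Psi(y)$. By successive conditioning, the law of $\xi$ given the data is $\mathcal N(\Pi\xi,I-\Pi)$.

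Write $\Psi=\Psi'+\Psi''$, where $\Psi'$ keeps the entries with distinct indices. Then $E\|\Psi''(x)\|^2\le3\binom d2/(n+2)$. By sign and permutation symmetry, $E[\Psi'\Psi'^{\mathsf T}]$ has $\binom nd$ equal nonzero eigenvalues, whose sum is at most one. As $\Pi$ has rank at most $N$,
$$E\|\Pi\Psi(x)\|^2\le\frac{2N}{\binom nd}+\frac{3d^2}{n}\to0 .$$

Given the data and $x$, the value $H(x)$ is normal with variance $1-\|\Pi\Psi(x)\|^2$. Since $EH(x)^2=1$, its conditional mean has second moment $E\|\Pi\Psi(x)\|^2$. Its conditional law thus tends to $\mathcal N(0,1)$ in probability, uniformly over estimators. Therefore
$$\begin{aligned}E\operatorname{err}(R;U)&\ge P\big(x\in R,\,H(x)\le-\tfrac s2\big)+P\big(x\notin R,\,H(x)>\tfrac s2+\eta\big)-o(1)\\&\ge\bar\Phi(s/2+\eta)-o(1).\end{aligned}$$
Let $\eta\to0$. ∎

## VII. Conclusion

A polynomial estimate of the region of attraction can be both reliable and nonconservative at a degree that does not depend on the dynamics or the horizon. Under Gaussian or uniform sampling, the degree does not depend on the dimension either. In the Gaussian case, its worst-case order is exactly $\sigma^2\nu^{-2}\log^2(1/\epsilon)$.

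Some limitations remain. The lower bounds concern Gaussian sampling in high dimension, and the constants are not tuned for computation. The horizon needed in Corollary 1 depends on the system. Our bound on the sample exponent of Algorithm 1 exceeds the optimum by a factor of order $\log(1/\epsilon)$, and we have no efficient implementation of the estimator that attains Theorem 3.

## Appendix I: Gaussian Polynomials

We consider sequences, indexed by $j$, of polynomials on Gaussian spaces whose dimension may vary with $j$. Boundedness refers to $\|\cdot\|_\gamma$. Let $\mathcal W_d$ be the span of the Hermite polynomials of total degree $d$, and identify its elements with symmetric $d$-tensors.

Call a bounded sequence in $\mathcal W_d$, $d\ge1$, *flat of order $d$* if, for each $0<s<d$, its tensors tend to zero in operator norm when viewed as $n^s\times n^{d-s}$ matrices. A *frame* $F_j=(F_{a,j})_a$ is a finite, asymptotically orthonormal family of flat sequences, of orders $d_a$. The *weight* of a polynomial in the frame variables is its degree when variable $a$ is counted $d_a$ times. We use two published facts.

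**(F1)** A frame converges in law to a standard Gaussian vector, and $\langle\nabla F_{a,j},\nabla F_{b,j}\rangle\to d_a\delta_{ab}$ in $L^2$. This is the multivariate fourth moment theorem [21]. Its hypothesis is that the nontrivial contractions vanish, which holds because $\|T^{\mathsf T}T\|_{\rm F}\le\|T\|_{\rm op}\|T\|_{\rm F}$.

**(F2)** If $q\ge1$, $\deg u\le q$ and $\|u\|_\gamma=1$, then $\gamma(|u|\le t)\le Cqt^{1/q}$ with an absolute constant $C$ [22]. Hence, for any $f$ and $t>0$,
$$\gamma(\{u>0\}\triangle\{f>0\})\le Cqt^{1/q}+t^{-2}\|u-f\|_\gamma^2 .$$

The next lemma is a form of the decompositions in [17]–[19]. We prove the version we need, using ultrafilter limits as in [19].

**Lemma 6.** *Take finitely many bounded sequences $u_{i,j}$ of degrees at most $q_i$, a possibly empty frame, and $\eta>0$. Along a subsequence, the frame extends to a frame $F_j$ such that $\|u_{i,j}-Q_i(F_j)\|_\gamma\le\eta$ for fixed polynomials $Q_i$ of weight at most $q_i$.*

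*Proof.* Take all limits along a free ultrafilter. We show by induction on $d$ that a bounded sequence of degree at most $d$ is approximated arbitrarily well by fixed polynomials of weight at most $d$ in finitely many flat sequences. The case $d=0$ is clear, and in the induction step it suffices to treat sequences in $\mathcal W_d$.

Bounded sequences in $\mathcal W_d$, modulo null sequences, form a Hilbert space. Project the given sequence onto the closed span of the $\mathcal W_d$-components of products $f_jf_j'$, where $f_j\in\mathcal W_s$ and $f_j'\in\mathcal W_{d-s}$ are bounded and $0<s<d$. The remainder is orthogonal to all such products. Choosing $f_j,f_j'$ from its leading singular vectors shows that it is flat.

The projection is approximated by a finite sum of products $f_jf_j'$ plus a bounded sequence of degree below $d$. The induction hypothesis applies to that sequence and to each factor. Products of the approximations approximate the products, by the hypercontractive bound $\|f\|_{L^4(\gamma)}\le3^{\deg f/2}\|f\|_\gamma$. This completes the induction.

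Flat sequences of one order form a linear space, and different orders are orthogonal. Apply Gram–Schmidt in each order, starting with the given frame and discarding null sequences. Only finitely many limits are involved, so they also hold along an ordinary subsequence. ∎

## Appendix II: Proof of Theorem 3(a)

Write $\tau=\tau_d$. Let $\mathcal H_M$ be the class of Boolean combinations of $M$ sets $\{u>0\}$ with $\deg u<d$. For fixed $M$, its VC dimension is $O(n^{d-1})$.

### A. Enlarging an Estimate

**Proposition 2.** *For all $M$ and $\eta>0$ there is $M'\ge M$, independent of $n$, with the following property. For every open $U\subset\mathbb R^n$ and every $R\in\mathcal H_M$, some $S\in\mathcal H_{M'}$ contains $R$ and satisfies*
$$\gamma((S\setminus R)\setminus U)\le\tau\gamma(S\setminus R)+\eta,\qquad\gamma(U^\nu\setminus S)\le\tau(1-\gamma(S))+\eta. \tag{13}$$

*Proof.* Otherwise there are pairs $(U_j,R_j)$ for which no $S\in\mathcal H_j$ works. Put $\eta'=\eta/10$, and choose $\rho\in(0,\nu/2)$ with $\bar\Phi((\nu/2-\rho)\sqrt d)\le\tau+\eta'$.

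The function $g_j=\min\{\nu,\operatorname{dist}(\cdot,U_j^c)\}$ is 1-Lipschitz, vanishes off $U_j$, and equals $\nu$ on $U_j^\nu$. Its Hermite truncation at degree $q$ has squared error at most $1/(q+1)$. Apply Lemma 6 to such a truncation and to the normalized polynomials defining $R_j$. Pass to a subsequence on which the Boolean formula of $R_j$ is fixed. With (F2), we obtain a frame with
$$\|g_j-Q(F_j)\|_\gamma^2\le\rho^2\eta',\qquad\gamma\big(R_j\,\triangle\,\{F_j^{\rm lo}\in R'\}\big)\le\eta' .$$
Here $F^{\rm lo}$ collects the components of order below $d$, and $R'$ is a fixed semialgebraic set. The remaining components are called *high*.

Along a further subsequence, $(F_j,g_j)$ converges in law to some $(Y,g)$. Let $\tilde g(Y)=E[g\mid Y]$. Then $E(g-\tilde g)^2\le E(g-Q(Y))^2\le\rho^2\eta'$, so $P(|g-\tilde g|>\rho)\le\eta'$.

We claim that $\tilde g$ is $d^{-1/2}$-Lipschitz in the high variables. Take smooth, compactly supported functions $\psi_a$ of all frame variables, indexed by the high components. Put
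$$X_j=\sum_a\psi_a(F_j)\,\nabla F_{a,j}/d_a .$$
Gaussian integration by parts gives
$$E\big[g_j(\langle x,X_j\rangle-\operatorname{div}X_j)\big]=E\langle\nabla g_j,X_j\rangle\le E\|X_j\|.$$
Each component satisfies $\langle x,\nabla F_{a,j}\rangle-\operatorname{div}\nabla F_{a,j}=d_aF_{a,j}$. Using this and (F1), we obtain in the limit
$$E\Big[\tilde g(Y)\sum_a\big(Y_a\psi_a(Y)-\partial_a\psi_a(Y)\big)\Big]\le E\Big(\sum_a\frac{\psi_a(Y)^2}{d_a}\Big)^{1/2}\le\frac{E\|\psi(Y)\|}{\sqrt d}.$$
By duality, the weak gradient of $\tilde g$ in the high variables is bounded by $d^{-1/2}$. This proves the claim, after modification on a null set.

Let $m(Y^{\rm lo})$ be a conditional median of $\tilde g$ given $Y^{\rm lo}$. Apply Gaussian isoperimetry in the high variables. Where $m\ge\nu/2$, it gives $P(\tilde g\le\rho\mid Y^{\rm lo})\le\tau+\eta'$. Where $m<\nu/2$, it gives $P(\tilde g\ge\nu-\rho\mid Y^{\rm lo})\le\tau+\eta'$. Choose a finite union of boxes $S'$ that differs from $\{m\ge\nu/2\}$ by Gaussian measure at most $\eta'$. Then
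$$\begin{aligned}P(g=0,\ Y^{\rm lo}\in S'\setminus R')&\le\tau P(Y^{\rm lo}\in S'\setminus R')+3\eta',\\P(g=\nu,\ Y^{\rm lo}\notin S'\cup R')&\le\tau P(Y^{\rm lo}\notin S'\cup R')+3\eta'.\end{aligned}$$

The conditions on $g$ are closed, and $S'$ and $R'$ have null boundaries. By the portmanteau theorem, $S_j=R_j\cup\{F_j^{\rm lo}\in S'\}$ satisfies (13) with $5\eta'+o(1)$ in place of $\eta$. All $S_j$ lie in one class $\mathcal H_{M'}$, which is a contradiction for large $j$. ∎

### B. The Estimator

Fix $\zeta\in(0,1/2)$, and put $\eta=\zeta^2$ and $U=\mathcal R_p$. Define $M_0=1$ and $M_{i+1}=M'(M_i,\eta)$. Let
$$J(R)=(\tau+\zeta)\gamma(R)-\gamma(R\setminus U),$$
and let $\hat J$ be its empirical version from $N$ labelled Gaussian samples.

The maxima of $\hat J$ over $\mathcal H_{M_i}$ lie in $[0,1]$ and are nondecreasing in $i$. So for some $i\le\lceil3/\eta\rceil$, the increase from $i$ to $i+1$ is at most $\eta/3$. The estimator returns a maximizer $R\in\mathcal H_{M_i}$ for the first such $i$.

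Since $N/n^{d-1}\to\infty$, the VC inequality gives $|\hat J-J|\le\eta/3$ on all these classes with probability tending to one, uniformly in $U$. On this event, $J(S)\le J(R)+\eta$ for every $S\in\mathcal H_{M_{i+1}}$. Taking $S=\varnothing$ gives
$$\gamma(R\setminus U)\le(\tau+\zeta)\gamma(R)+\eta .$$
Taking $S$ from Proposition 2 gives $\zeta\gamma(S\setminus R)-\eta\le J(S)-J(R)\le\eta$. Hence $\gamma(S\setminus R)\le2\zeta$, and (13) yields
$$\gamma(U^\nu\setminus R)\le2\zeta+\tau(1-\gamma(R))+\eta .$$
Adding the two bounds gives $\operatorname{err}(R;U)\le\tau+5\zeta$. Errors are at most one and $\zeta$ is arbitrary, so Theorem 3(a) follows. ∎
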